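# Tree-based dose rules in polynomial time at the minimax rate

Claude

*Autonomous unpublished manuscript*

## Summary

Decision trees are attractive as individualized treatment rules because clinicians can read them. They are hard to estimate: a patient's best treatment is never observed, greedy splitting can stop at the root, and exact search takes time exponential in the depth. We show that a continuous dose can remove this obstacle. Suppose that the leaves of the optimal tree call for separated doses, and that each leaf has a signature, an unknown contrast among doses that is positive for its patients and nearly zero for all others. Signatures exist if every dose–response curve has a corner at its peak and is otherwise smooth. They also exist if the leaves have linearly independent curves, with arbitrary patient-specific baselines and sensitivities. Our estimator returns a tree with at most the prescribed number of leaves, in time quadratic in the number of covariates whatever the depth. It attains the minimax regret rate of an analyst who is told the partition. The covariate distribution is arbitrary, and the dimension enters the error only through its logarithm. For balanced trees with $L$ leaves, signatures may be as large as about $1/L$ outside their own leaves, and a statistical query lower bound shows that this threshold is nearly sharp.

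**Some key words:** Computational complexity; Continuous treatment; Decision tree; Minimax regret; Personalized medicine; Purity measure.

## 1. Introduction

Laber & Zhao (2015) proposed estimating a treatment rule by growing a decision tree, with each split chosen to increase the estimated mean outcome. Their method covers continuous doses, and they stressed that the problem is unsupervised, since the data never show which treatment was best. Related procedures construct decision lists (Zhang et al., 2015), use observational data (Kallus, 2017) or partition dose–response curves (Bargagli-Stoffi et al., 2026). Regret bounds for dose rules were obtained by Chen et al. (2016) and Kallus & Zhou (2018), for estimators defined by nonconvex optimization. The question behind this line of work is whether a feasible procedure can find the optimal tree when there are many dependent covariates.

Existing guarantees either require exhaustive search or restrict the problem considerably. Exact search is statistically efficient (Zhou et al., 2023; Xu et al., 2026), but for $n$ subjects, $p$ covariates and depth $k$ it takes about $(np)^k$ operations. Greedy regression trees are consistent under additivity or an assumed decrease in impurity (Chi et al., 2022; Klusowski & Tian, 2024), and can otherwise need a sample exponential in $p$ (Tan et al., 2024). With noise-free binary labels, the best distribution-free algorithm for trees with $L$ leaves takes time $p^{O(\log L)}$ (Ehrenfeucht & Haussler, 1989), and polynomial time is impossible under a cryptographic assumption (Vardi, 2026). Faster algorithms exist for certain randomly perturbed covariate distributions (Kalai & Teng, 2008; Chandrasekaran & Klivans, 2025). The closest distribution-free result is that of Kalai (2007), for regression trees whose leaf values increase from left to right. Its sample size is polynomial in $p$, and its output is a graph rather than a small tree.

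A continuous dose changes the problem in two ways. Different leaves can call for different treatments, and each subgroup has a whole response curve rather than a single treatment effect. We show that under a nondegeneracy condition on these curves, a tree of any depth and any ordering of doses can be recovered in $n^2p^2$ operations, up to a factor polynomial in the number of leaves and the constants in the assumptions. The regret has the minimax rate. The outcome surface need not itself be a tree, or even be consistently estimable. To our knowledge this is the first polynomial-time estimator of a tree-based treatment rule with such a guarantee under arbitrary covariate distributions. Separated doses alone are not enough: with quadratic curves, statistical query procedures have cost $p^{\Omega(\log L)}$.

The estimator first fits curves greedily and only afterwards grows a tree. The fitting step is a form of multicalibration boosting (Hébert-Johnson et al., 2018), with low-degree test functions (Gopalan et al., 2022) and cells determined by the current decision (Zhao et al., 2021). Multiplying fitted terms by new splits goes back to Friedman (1991), and the growing step adapts the mistake minimization of Dasgupta et al. (2020). The new ingredient is Lemma 1, which shows that the greedy fit cannot stall while patients are receiving the wrong dose.

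## 2. Dose trees by greedy refitting

### 2·1. Optimal individualized dose rules

The data are $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathbb R^p$, dose $A\in[0,1]$ and outcome $Y\in[-1,1]$, larger outcomes being better. Put $Q(x,a)=E(Y\mid X=x,A=a)$. The value of a rule $\pi:\mathbb R^p\to[0,1]$ is $V(\pi)=E[Q\{X,\pi(X)\}]$. An optimal rule $\pi^{\rm opt}$ maximizes $V$, and the regret of $\pi$ is $V(\pi^{\rm opt})-V(\pi)$.

A half-space is a set $\{x:x_j\le t\}$ or $\{x:x_j>t\}$ with $t\in[-\infty,\infty]$, so that $\mathbb R^p$ is a half-space. A tree partitions $\mathbb R^p$ by recursive splitting along half-spaces.

**Assumption 1 (Design)**—Consistency and strong ignorability hold, so that $V(\pi)$ is the mean potential outcome under $\pi$. The conditional density $p(a\mid x)$ of the dose is known and is at least $\varepsilon>0$.

**Assumption 2 (Smoothness in the dose)**—For some $\beta\ge1$, every curve $Q(x,\cdot)$ lies in the Hölder ball of order $\beta$ and radius $H$. In particular, it is $H$-Lipschitz.

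**Assumption 3 (Separated doses)**—There is a tree $\mathcal T$ with at most $L$ leaves $\mathcal R_\ell$ and depth at most $k$, where $1\le k\le L$, and there are doses $a_\ell$, more than $4\rho$ apart, such that
$$Q(x,a_\ell)-Q(x,a)\ge\mu>0\qquad(x\in\mathcal R_\ell,\ |a-a_\ell|>\rho).$$

Put $D=L+1/\mu$ and $\eta=1/(20k^{1/2}D)$.

**Assumption 4 (Signatures)**—For each leaf there is a signed measure $\omega_\ell$ on $[0,1]$, with total variation at most $\kappa$, where $\kappa\ge1$, such that
$$\int Q(x,a)\,\omega_\ell({\rm d}a)\ge1\quad(x\in\mathcal R_\ell),\qquad \Big|\int Q(x,a)\,\omega_\ell({\rm d}a)\Big|\le\eta\quad(x\notin\mathcal R_\ell).$$

The tree, its doses and its signatures are all unknown. No smoothness or sparsity in $x$ is required of $Q$. Sufficient conditions for Assumption 4 are given in § 3.

Write $\ell(x)$ for the index of the leaf containing $x$, and $V_{\mathcal T}$ for the greatest value of a rule that is constant on the leaves of $\mathcal T$. If $\pi^{\rm opt}$ is such a rule, then $V_{\mathcal T}=V(\pi^{\rm opt})$. Assumption 3 also allows the optimal dose to vary within a leaf.

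Let $B\ge2$ be an integer that bounds $L$, $1/\mu$, $\kappa$, $H$, $\beta$ and $1/\varepsilon$. The estimator takes $L$, $\rho$, $\beta$ and $B$ as inputs. It divides the sample into three parts of size $\lfloor n/3\rfloor$, used to fit curves, grow the tree and choose doses. The symbol $E_n$ denotes an average over the subjects currently in use.

### 2·2. A purity measure for fitted curves

Divide $[0,1]$ into $J=40B^4$ equal intervals $I_j$ with midpoints $\alpha_j$, and put
$$Z_j=\frac{JY1_{A\in I_j}}{p(A\mid X)},\qquad F_j(x)=E(Z_j\mid X=x)=J\int_{I_j}Q(x,a)\,{\rm d}a.$$
A fit is a measurable function $g:\mathbb R^p\to[-1,1]^J$. Let $G_j$ be the set on which $j$ is the first index maximizing $g_j(x)$. The provisional rule $\pi_g$ assigns dose $\alpha_j$ on $G_j$. Call a dose wrong for $x$ if it differs from $a_{\ell(x)}$ by more than $\rho$, and put
$$e(g)={\rm pr}\{\pi_g(X)\text{ is wrong for }X\}.$$

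A move is a triple $(i,\psi,U)$. Here $i\in\{1,\ldots,J\}$, the function $\psi$ is a monomial of degree at most two in the components of $g$, and $U=G_j\cap s\cap s'$ for some $j$ and half-spaces $s,s'$. The move changes $g_i$ by a multiple of $\psi1_U$. Define
$$\Gamma=E[\{F_i(X)-g_i(X)\}\psi(X)1_{X\in U}],\qquad \hat\Gamma=E_n[\{Z_i-g_i(X)\}\psi(X)1_{X\in U}].$$
For a constant $\lambda>0$, the purity of the move is
$$\mathscr P=\hat\Gamma^2/N,\qquad N=E_n(1_{X\in U})+\lambda. \tag{1}$$

A move involves only two covariates directly. Deeper interactions build up because $\psi$ and $G_j$ depend on all earlier moves. The next result shows that this is enough. All proofs are in the Supplementary Material.

**Lemma 1**—*Under Assumptions 1–4, every fit $g$ admits a move with*
$${\rm pr}(X\in U)\le e(g),\qquad|\Gamma|\ge e(g)/\Lambda,$$
*where $\Lambda=43JLDk^2\kappa^2$.*

Thus a fit that no move can improve assigns the right dose almost surely, although it may remain far from $F$.

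### 2·3. Recursive refitting

Assume that $n\ge\max\{J,\log(np)\}$. Otherwise the bounds below are trivial, and any constant rule may be returned. From the first part of the sample form $T=\lceil\{n/\log(np)\}^{1/2}\rceil$ disjoint folds of size $m=\lfloor n/(3T)\rfloor$. Put $\lambda=C_0\log(np)/m$, where $C_0$ is a sufficiently large absolute constant. Start from $g^{(1)}=0$ and apply the following rule for $t=1,\ldots,T$.

**Rule 1**—Using fold $t$, find a move of greatest purity for $g^{(t)}$, and call its purity $\mathscr P_t$. Add $\hat\Gamma\psi1_U/(2N)$ to component $i$ of $g^{(t)}$, and truncate to $[-1,1]$ to obtain $g^{(t+1)}$.

Let $\hat g=g^{(\hat t)}$, where $\hat t$ minimizes $\mathscr P_t$.

### 2·4. Growing the tree

Give each subject in the second part of the sample the provisional dose $\pi_{\hat g}(X)$. These doses stand in for the unobserved labels.

**Rule 2**—Among the remaining subjects, call a most frequent provisional dose the pivot. Remove, as one class, all remaining subjects whose dose is within $2\rho$ of the pivot. Stop when $L$ classes have been formed or no subject remains.

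Each node of the tree carries a set of classes, and the root carries all of them.

**Rule 3**—A node carrying one class is a leaf. At any other node, choose a half-space $s$ and a division of the node's classes into two nonempty sets, to be carried by the children in $s$ and $s^{\rm c}$. Make the choice that minimizes the number of members of these classes lying on the opposite side of the split from their class.

The count includes all members of the classes, whether or not they reach the node. For a given $s$, the best division sends each class to its majority side and, if one side is then empty, transfers the class that costs least. The resulting tree $\hat{\mathcal T}$ has at most $L$ leaves, so no pruning is needed.

### 2·5. Choosing the doses

Let $1/h=\lceil\{n/(L\log n)\}^{1/(2\beta+1)}\rceil$. Let $K_h(a,a')$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $\beta$ on $1/h$ equal intervals. For $\beta=1$ this is the histogram kernel. Using the third part of the sample, give each leaf $\mathcal R$ of $\hat{\mathcal T}$ the dose in $\{0,1/n,\ldots,1\}$ that maximizes
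$$\hat C(\mathcal R,a)=E_n\{Y1_{X\in\mathcal R}K_h(a,A)/p(A\mid X)\}.$$
This is the smoothed value estimator of Laber & Zhao (2015) with a different kernel. Call the resulting rule $\hat\pi$.

Let $\delta(\hat{\mathcal T},\mathcal T)$ be the probability that the label of a new patient's leaf in $\hat{\mathcal T}$ differs from $\ell(X)$, minimized over one-to-one labellings of those leaves by elements of $\{1,\ldots,L\}$.

**Theorem 1**—*Under Assumptions 1–4, and for every distribution of $X$, the rule $\hat\pi$ is a tree with at most $L$ leaves, can be computed in $B^Cn^2p^2$ arithmetic operations, and satisfies*
$$E\{\delta(\hat{\mathcal T},\mathcal T)\}\le B^C\left\{\frac{\log(np)}n\right\}^{1/2}, \tag{2}$$
$$V_{\mathcal T}-E\{V(\hat\pi)\}\le C_1\left(\frac{L\log n}n\right)^{\beta/(2\beta+1)}+B^C\left\{\frac{\log(np)}n\right\}^{1/2}. \tag{3}$$
*Here $C$ is an absolute constant, and $C_1$ depends only on $\beta$, $H$ and $\varepsilon$.*

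The first term in (3) is the cost of choosing doses on a known partition, and § 4·1 shows that it is unavoidable. The second is the cost of finding the tree. It is of smaller order whenever $B^{2C}\log(np)=o\{n^{1/(2\beta+1)}\}$. The number of leaves may therefore grow as a small power of $n$, and the number of covariates exponentially in a power of $n$.

## 3. Examples

### 3·1. Curves with a corner

A corner arises when loss grows linearly with small amounts of underdosing or overdosing. No further structure is then needed.

**Proposition 1**—*Let Assumption 3 hold with every $a_\ell\in[\rho,1-\rho]$, and suppose that*
$$Q(x,a)=u(x,a)-w(x)|a-a_{\ell(x)}|,$$
*where $w\ge w_0>0$ and $\partial u/\partial a$ is $H_1$-Lipschitz in $a$. Then Assumption 4 holds with $\kappa=4/(w_0t)$, where $t=\min(\rho,\eta w_0/H_1)$.*

The functions $u$ and $w$ may depend on all the covariates in any way, so every patient can have a different curve.

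Splitting on the value can fail in this setting. Let $X$ be uniform on $[-1,1]^p$ and let $Q(x,a)=-|a-a_{\ell(x)}|$. Take doses $1/5$ and $2/5$ in the two quadrants where $x_1x_2>0$, and $3/5$ and $4/5$ in the other two. In every half-space of positive probability, $1/2$ is a median of the optimal doses and hence a best common dose. No split raises the value, so the population version of the procedure of Laber & Zhao (2015) stops at the root with regret $1/5$. Theorem 1 applies with $L=4$ and $\rho=\mu=1/25$.

### 3·2. Linearly independent curves

Smooth peaks are covered when patients in a leaf share the shape of their curve.

**Proposition 2**—*Suppose that*
$$Q(x,a)=u(x)+w(x)q_{\ell(x)}(a)+r(x,a),$$
*where $w\ge w_0>0$, each $q_\ell$ is continuous, and each $q_\ell$ is at uniform distance at least $\sigma>0$ from the linear span of the constants and the other curves. If $|r|\le\eta w_0\sigma/2$, then Assumption 4 holds with $\kappa=2/(w_0\sigma)$.*

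The shapes $q_\ell$ need not be known or parametric. Model (8) of Laber & Zhao (2015) is an example. Gaussian-shaped or Cauchy-shaped curves with distinct peaks also have $\sigma>0$, although for such analytic families $\sigma$ can decrease exponentially with $L$.

## 4. Lower bounds

### 4·1. Sample size

**Proposition 3**—*Fix $\beta\ge1$ and $H\ge1$. There are constants $c_1,C_2>0$ such that the following holds for all large $n$ and all $L\le n^{1/(2\beta+3)}$. Every estimator, even one that is given $\mathcal T$, has expected regret at least $c_1(L\log n/n)^{\beta/(2\beta+1)}$ under some distribution satisfying Assumptions 1–4 with $\varepsilon=1$, $B\le C_2L^\beta$ and $V_{\mathcal T}=V(\pi^{\rm opt})$.*

### 4·2. Computation

Exhaustive search needs no signatures, so the role of Assumption 4 is computational. We make this precise in the statistical query model (Kearns, 1998). A procedure in this model chooses functions $\phi(x,a,y)\in[-1,1]$ one after another, and receives for each a number within $\tau$ of $E\{\phi(X,A,Y)\}$. A sample of size $n$ corresponds to $\tau$ of order $n^{-1/2}$. The model describes methods that use the data through averages, as greedy splitting and the estimator of § 2 do. The output may be any rule.

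**Theorem 2**—*Let $k\ge2$, $L=2^k$ and $p\ge k$. Let the covariates be independent random signs and the dose be uniform. In each of the following cases there is a family of distributions satisfying Assumptions 1–3, with $\beta=1$ and $B\le25L^2$, whose optimal rules are trees of depth $k$ with $L$ leaves.*

*(i) For a given integer $d\ge1$ with $(k+1)^d\le L/4$, Assumption 4 holds with $\kappa=4/3$ and with $\eta$ replaced by $2(k+1)^d/L$. In this case put $d_0=d+1$.*

*(ii) Every dose–response curve is a concave quadratic. In this case put $d_0=k-1$.*

*If a procedure makes at most $q$ queries and*
$$q\tau^{-2}+576\le\lfloor p/k\rfloor^{d_0}/2,$$
*then, for some member of the family and some admissible answers, its regret is at least $1/24$ with probability at least $1/2$.*

For balanced trees with $\mu$ bounded below, Theorem 1 tolerates signatures of order $L^{-1}(\log L)^{-1/2}$ outside their leaves. Part (i), with $d$ increasing arbitrarily slowly, excludes polynomial cost at the level $L^{-1}(\log L)^d$. The threshold is therefore $L^{-1+o(1)}$. Part (ii) shows that the familiar quadratic working model is computationally hard, whereas the nonparametric model of § 3·1 is tractable.

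## 5. Discussion

If optimal doses were observed, Rules 2 and 3 alone would recover any tree with separated doses. The absence of labels is thus the whole computational difficulty. Theorem 2 shows that this difficulty is real, and Theorem 1 shows that the shapes of the dose–response curves can overcome it without a model for those shapes.

The results have limits. The exponent $C$ is large and has not been optimized, and we have not studied the estimator numerically. The dose density and the inputs $L$, $\rho$, $\beta$ and $B$ are taken as known. Assumption 3 excludes trees that repeat a dose in different leaves, and Theorem 2 concerns only statistical query procedures. Extensions to estimated dose densities and to several treatment stages remain to be worked out.

## Supplementary Material

### S1. Proof of Lemma 1

For $a\in I_j$, Assumption 2 gives $|F_j(x)-Q(x,a)|\le H/J$. Since $k\le B$ and $D\le2B$, the choice $J=40B^4$ ensures that $\kappa H/J\le\eta$ and $2H/J\le\mu/2$. Define
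$$f_\ell=\sum_i\omega_\ell(I_i)F_i,\qquad h_\ell=\sum_i\omega_\ell(I_i)g_i.$$
By Assumption 4,
$$f_\ell\ge1-\eta\ \text{ on }\mathcal R_\ell,\qquad|f_\ell|\le2\eta\ \text{ off }\mathcal R_\ell. \tag{S1}$$

The complement of $\mathcal R_\ell$ is the union of at most $k$ half-spaces, namely the sides not taken on the path to that leaf. Let $N_\ell(x)$ count those that contain $x$. Then $N_\ell=0$ on $\mathcal R_\ell$, and $1\le N_\ell\le k$ elsewhere.

Let $j_\ell$ index the interval containing $a_\ell$. On $G_j$ define
$$\Psi_\ell=(f_\ell-h_\ell)(1-12DN_\ell h_\ell)+2Dh_\ell^2\{(F_{j_\ell}-g_{j_\ell})-(F_j-g_j)\}.$$
We claim that
$$\sum_\ell\Psi_\ell(x)\ge2/5\quad\text{whenever $\pi_g(x)$ is wrong for $x$}. \tag{S2}$$
Fix such an $x$, with $x\in G_j$. Because $g_j(x)\ge g_{j_\ell}(x)$, the expression in braces is at least $F_{j_\ell}(x)-F_j(x)$.

First take $\ell=\ell(x)$. The dose $\alpha_j$ is wrong, so Assumption 3 gives $F_{j_\ell}-F_j\ge\mu-2H/J\ge\mu/2$. Using (S1), $N_\ell=0$ and $D\mu\ge1$, we obtain
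$$\Psi_\ell\ge1-\eta-h_\ell+h_\ell^2\ge3/4-\eta\ge7/10.$$

Now take $\ell\ne\ell(x)$. Here $F_{j_\ell}-F_j\ge-2$, and
$$12DN_\ell(h_\ell^2-f_\ell h_\ell)\ge6DN_\ell(h_\ell^2-f_\ell^2)\ge6Dh_\ell^2-24Dk\eta^2.$$
Consequently
$$\Psi_\ell\ge-2\eta+(2Dh_\ell^2-h_\ell)-24Dk\eta^2\ge-\frac1D\left(\frac1{10}+\frac18+\frac3{50}\right)\ge-\frac3{10D}.$$
There are fewer than $D$ such leaves, and (S2) follows.

Let $\mathcal W$ be the set on which $\pi_g$ is wrong. If $\alpha_j$ is within $\rho$ of no $a_\ell$, then $\mathcal W\cap G_j=G_j$. Otherwise it is within $\rho$ of exactly one $a_\ell$, and $\mathcal W\cap G_j=G_j\setminus\mathcal R_\ell$. Hence $\mathcal W$ is the union of at most $Jk$ sets of the form $G_j\cap s$, with $s$ a half-space. One of them, say $U_0\subset\mathcal W$, has probability at least $e(g)/(Jk)$.

On $U_0$, each $\Psi_\ell$ is a linear combination, with constant coefficients, of functions $(F_i-g_i)\psi1_{s'}$. Here $\psi$ is a monomial of degree at most two in $g$, and $s'$ is a half-space. The absolute values of the coefficients sum to at most
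$$\kappa+12Dk\kappa^2+4D\kappa^2\le17Dk\kappa^2.$$
Integrating (S2) over $U_0$ gives
$$\frac{2e(g)}{5Jk}\le17LDk\kappa^2\max|\Gamma|,$$
where the maximum is over the finitely many moves, with $U=U_0\cap s'$, that occur in these combinations. Each has $U\subset\mathcal W$, which proves the lemma. $\square$

### S2. A concentration bound

**Lemma S1**—*Take $m$ independent copies of $(X,\xi)$ with $|\xi|\le1$. Fix a set $G$ and $\gamma\in(0,1)$, and put $u=\log(2mp/\gamma)/m$. There is an absolute constant $C$ such that, with probability at least $1-\gamma$, every set $U=G\cap s\cap s'$ with half-spaces $s,s'$ satisfies*
$$|(E_n-E)(\xi1_{X\in U})|\le C[\{u\,{\rm pr}(X\in U)\}^{1/2}+u].$$

*Proof.* For each coordinate, take the open and closed half-lines ending at the quantiles of levels $0,1/m,\ldots,1$, together with the empty set and the whole line. Every half-space lies between two of these $O(mp)$ sets whose difference has probability at most $1/m$. Hence each $U$ satisfies $U^-\subset U\subset U^+$ for one of $O\{(mp)^4\}$ fixed pairs with ${\rm pr}(X\in U^+\setminus U^-)\le2/m$.

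Apply Bernstein's inequality and a union bound to $\xi1_{U^-}$, whose variance is at most ${\rm pr}(X\in U)$, and to $1_{U^+\setminus U^-}$. The first application gives the stated bound for $U^-$. The second shows that replacing $U^-$ by $U$ changes the deviation by at most $(E_n+E)1_{U^+\setminus U^-}\le Cu$. $\square$

### S3. Proof of Theorem 1

Throughout, $C$ denotes an absolute constant that may change from line to line.

*Step 1: the provisional rule.* Given the earlier folds, $g^{(t)}$ is fixed. Put $b=2J/\varepsilon$. Apply Lemma S1 on fold $t$ to every $G_j$, with $\xi=1$ and with every $\xi=(Z_i-g_i)\psi/b$. There are at most $5J^4T\le5n^5$ applications in all, so we take $\gamma=1/(5n^6)$. If $C_0$ is large enough, then with probability at least $1-1/n$ every deviation is at most $[\{\lambda\,{\rm pr}(X\in U)\}^{1/2}+\lambda]/4$. On this event every move at every step satisfies
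$$N/2\le{\rm pr}(X\in U)+\lambda\le2N,\qquad(\hat\Gamma-\Gamma)^2\le b^2\lambda N. \tag{S3}$$

Let $\Phi_t=\sum_iE[\{F_i(X)-g^{(t)}_i(X)\}^2]$, where the expectation is over a new patient. Then $\Phi_1\le J$. Truncation cannot increase this error, and $|\psi|\le1$. For the selected move, (S3) therefore gives
$$\Phi_t-\Phi_{t+1}\ge\frac{\hat\Gamma\Gamma}N-\frac{\hat\Gamma^2{\rm pr}(X\in U)}{4N^2}\ge\frac{\hat\Gamma\Gamma}N-\frac{\hat\Gamma^2}{2N}\ge\frac{\mathscr P_t}4-b^2\lambda.$$
The last step uses $\hat\Gamma\Gamma\ge3\hat\Gamma^2/4-(\hat\Gamma-\Gamma)^2$. Summing over $t$ yields $\mathscr P_{\hat t}\le4J/T+4b^2\lambda$.

Write $e=e(\hat g)$, and consider the move that Lemma 1 supplies for $\hat g$. Its purity on fold $\hat t$ is at most $\mathscr P_{\hat t}$, so by (S3)
$$\frac{e^2}{\Lambda^2}\le\Gamma^2\le2N(\mathscr P_{\hat t}+b^2\lambda)\le4(e+\lambda)\left(\frac{4J}T+5b^2\lambda\right).$$
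Thus either $e\le\lambda$ or $e\le8\Lambda^2(4J/T+5b^2\lambda)$. Both $1/T$ and $\lambda$ are at most $C\{\log(np)/n\}^{1/2}$, while $J$, $b$ and $\Lambda$ are at most $B^C$. Allowing for the exceptional event, we conclude that
$$E\{e(\hat g)\}\le B^C\{\log(np)/n\}^{1/2}. \tag{S4}$$

*Step 2: the classes.* Let $n_{\rm w}$ be the number of subjects in the second part whose provisional dose is wrong. Say that a dose is near $a_\ell$ if it is within $\rho$ of it. Two doses near the same $a_\ell$ differ by at most $2\rho$, and doses near different ones differ by more than $2\rho$.

Call a class sound if its pivot and all earlier pivots are near doses of $\mathcal T$. By induction, a sound class with pivot near $a_\ell$ contains every subject whose dose is near $a_\ell$, and no subject whose dose is near another $a_{\ell'}$. Sound classes therefore correspond to distinct leaves of $\mathcal T$. Call a subject settled if the subject lies in a sound class and has a dose that is not wrong. A settled subject lies in the leaf corresponding to that class.

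Suppose that there is a first unsound class. Its pivot is w for everyone who receives it. The pivot is the most frequent of at most $J$ doses, so at most $Jn_{\rm w}$ subjects remain when that class is formed. If every class is sound, then Rule 2 stops only when no subject remains or every leaf has a class. In both cases the number $n_{\rm u}$ of unsettled subjects satisfies
$$n_{\rm u}\le(J+1)n_{\rm w}.$$

*Step 3: the tree.* We show that each minimum in Rule 3 is at most $n_{\rm u}$. If the node carries an unsound class, take $s=\mathbb R^p$ and send only that class to $s^{\rm c}$. Only its members are counted, and they are all unsettled. If all the node's classes are sound, use the split of $\mathcal T$ at the lowest common ancestor of the corresponding leaves. It divides those leaves into two nonempty sets and counts no settled subject.

A settled subject who is counted at no node reaches the leaf of $\hat{\mathcal T}$ carrying that subject's class. Label each leaf that carries a sound class by the corresponding leaf of $\mathcal T$, and give the other leaves distinct unused labels. There are at most $L-1$ splits, so the label differs from $\ell(X)$ for at most $Ln_{\rm u}$ subjects.

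Labelled trees with at most $L$ leaves induce at most $\{8Lp(n+1)\}^L$ labellings of $n$ points. By symmetrization, a class of sets with at most $M$ traces on any $n'$ points has expected uniform deviation between empirical and true probabilities at most $2\{2\log(2M)/n'\}^{1/2}$. Apply this with $n'=\lfloor n/3\rfloor$ to the sets on which a labelled tree disagrees with $\ell(x)$. Since $E(n_{\rm w}\mid\hat g)=n'e(\hat g)$,
$$E\{\delta(\hat{\mathcal T},\mathcal T)\}\le L(J+1)E\{e(\hat g)\}+C\{L\log(np)/n\}^{1/2}.$$
Together with (S4), this proves (2).

*Step 4: the doses.* A rule that is constant on the leaves of $\mathcal T$ can be transferred to $\hat{\mathcal T}$ through an optimal labelling. Since $|Q|\le1$,
$$V_{\hat{\mathcal T}}\ge V_{\mathcal T}-2\delta(\hat{\mathcal T},\mathcal T). \tag{S5}$$

Condition on $\hat{\mathcal T}$, write $P_{\mathcal R}={\rm pr}(X\in\mathcal R)$, and let $C'$ denote constants depending only on $\beta$, $H$ and $\varepsilon$. The function $K_h(a,\cdot)$ is bounded by $C'/h$, is supported on an interval of length $h$ containing $a$, and reproduces polynomials of degree less than $\beta$. By Taylor expansion, the bias of $\hat C(\mathcal R,a)$ as an estimator of $E\{Q(X,a)1_{X\in\mathcal R}\}$ is at most $C'h^\beta P_{\mathcal R}$.

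The summands of $\hat C(\mathcal R,a)$ are bounded by $C'/h$ and have second moment at most $C'P_{\mathcal R}/h$. By Bernstein's inequality, the expected maximum of its random error over the $n+1$ doses is at most
$$C'\left\{\left(\frac{P_{\mathcal R}\log n}{nh}\right)^{1/2}+\frac{\log n}{nh}\right\}.$$
Maximizing $\hat C$ loses at most twice its maximal error, and restricting doses to the grid loses at most $H/n$. Summing over leaves and using $\sum_{\mathcal R}P_{\mathcal R}^{1/2}\le L^{1/2}$ gives
$$E\{V_{\hat{\mathcal T}}-V(\hat\pi)\}\le C'\left\{h^\beta+\left(\frac{L\log n}{nh}\right)^{1/2}+\frac{L\log n}{nh}+\frac1n\right\}.$$
Because $n\ge J\ge40L^4$, we have $L\log n\le n$. The choice of $h$, with (S5) and (2), now gives (3).

*Step 5: computation.* Purity depends on $s$ and $s'$ only through their traces on the current fold. For each pair of coordinates and each $(i,\psi,j)$, two-dimensional cumulative sums evaluate all pairs of thresholds in $O(m^2)$ operations. Rule 1 therefore costs $O(TJ^4p^2m^2)\le O(J^4n^2p^2)$ in total. Evaluating the fits on the subjects costs $O(nTJ)$, and Rule 2 costs $O(Ln)$. Rule 3 costs $O(L^2np)$ after sorting, and the dose step costs at most $B^Cn^2$. $\square$

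### S4. Proofs of Propositions 1–3

*Proof of Proposition 1.* Use the contrast
$$\{2Q(x,a_\ell)-Q(x,a_\ell-t)-Q(x,a_\ell+t)\}/(w_0t),$$
which has total variation $4/(w_0t)$. The contribution of $u$ is at most $H_1t/w_0\le\eta$ in absolute value. On $\mathcal R_\ell$ the corner contributes $2w(x)/w_0\ge2$. On any other leaf the absolute-value term is affine over $[a_\ell-t,a_\ell+t]$ and contributes nothing. $\square$

*Proof of Proposition 2.* By the Hahn–Banach and Riesz theorems, there is a signed measure with total variation at most $1/\sigma$ that integrates $q_\ell$ to one and annihilates the constants and the other curves. Multiply it by $2/(w_0\sigma)$. The first two terms of $Q$ then contribute at least $2$ on $\mathcal R_\ell$ and zero elsewhere. The remainder $r$ contributes at most $\eta$ in absolute value. $\square$

*Proof of Proposition 3.* Let $X_1$ be uniform on $\{1,\ldots,L\}$, let $\ell(X)=X_1$, and let the other covariates be constant. Let $A$ be uniform and independent of $X$, and let $Y\in\{-1,1\}$. Put
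$$a_\ell=(\ell-1/2)/L,\qquad\rho=1/(5L),\qquad h=(L\log n/n)^{1/(2\beta+1)}.$$
Fix a smooth function $\zeta$ with values in $[0,1]$ that vanishes outside $(-1,1)$ and equals one on $[-1/2,1/2]$. In leaf $\ell$ let
$$Q(x,a)=c\rho^\beta\zeta\{(a-a_\ell)/\rho\}+ch^\beta\zeta\{(a-t_\ell)/h\}.$$
Here $t_\ell$ is the centre of one of $M=\lfloor\rho/(2h)\rfloor$ disjoint intervals of length $2h$ in $[a_\ell-\rho/2,a_\ell+\rho/2]$. The restriction on $L$ gives $\log M\ge c'\log n$ for large $n$, with $c'>0$ depending only on $\beta$.

For small $c$, depending on $\beta$ and $H$, Assumption 2 holds and $|Q|\le1/2$. Assumption 3 holds with $\mu=c\rho^\beta$. A point mass of size $1/\mu$ at $a_\ell$ is a signature that vanishes outside its leaf. A dose outside the interval centred at $t_\ell$ loses at least $ch^\beta$.

Draw the $t_\ell$ independently and uniformly. Changing one of them changes the law of the sample by Kullback–Leibler divergence at most $Cc^2(n/L)h^{2\beta+1}=Cc^2\log n$. Apply Fano's inequality conditionally on the others. For small $c$ and large $n$, the estimated dose in leaf $\ell$ misses its interval with probability at least $1/2$. The average regret is therefore at least $ch^\beta/2$. $\square$

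### S5. Proof of Theorem 2

The query bound uses the orthogonality argument of Blum et al. (1994). Form $k$ disjoint groups of $M=\lfloor p/k\rfloor$ covariates. A parameter $\theta\in\{1,\ldots,M\}^k$ selects one covariate from each group. Call the selected signs $z=(z_1,\ldots,z_k)$, and put $\chi_S(z)=\prod_{i\in S}z_i$. The leaves are the $L$ values of $z$. We take $Y\in\{-1,1\}$ and $\rho=1/(5L)$.

*Construction for (i).* Index the doses $(j-1/2)/L$, for $j=1,\ldots,L$, as $a_{z'}$ with $z'\in\{-1,1\}^k$. Put $\zeta_{z'}(a)=(1-|a-a_{z'}|/\rho)_+$. These functions have disjoint supports. Define
$$Q_\theta(x,a)=\sum_{z'}P_{zz'}\zeta_{z'}(a),\qquad P_{zz'}=\frac1L\sum_{|S|>d}\chi_S(z)\chi_S(z').$$
Let $\nu$ be the proportion of subsets of $\{1,\ldots,k\}$ with at most $d$ elements, so that $\nu\le(k+1)^d/L\le1/4$. The sum of $\chi_S(z)\chi_S(z')$ over all $S$ is $L1_{z=z'}$. Hence $P_{zz}=1-\nu$, and $|P_{zz'}|\le\nu$ for $z'\ne z$.

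The optimal dose is $a_z$, and the optimal value is at least $3/4$. Assumptions 2 and 3 hold with $H=5L$ and $\mu=1/2$. A point mass of size $1/(1-\nu)\le4/3$ at $a_{z'}$ gives a contrast equal to one on leaf $z'$ and at most $2\nu$ in absolute value elsewhere.

*Construction for (ii).* Let $S_1=\{1,\ldots,k\}$, and let $S_i=S_1\setminus\{i\}$ for $i\ge2$. Put
$$v(z)=\sum_{i=1}^k2^{-i}\chi_{S_i}(z),\qquad Q_\theta(x,a)=\{2(2a-1)v(z)-(2a-1)^2\}/3.$$
The signs $\chi_{S_i}(z)$ determine $z$, so the optimal doses $a_z=\{1+v(z)\}/2$ are distinct and at least $1/L$ apart. The loss from dose $a$ is $4(a-a_z)^2/3$, so Assumption 3 holds with $\mu=\rho^2$. Assumption 2 holds with $H=3$, and the optimal value is $E(v^2)/3\ge1/12$.

*The query bound.* Both surfaces have the form
$$Q_\theta(x,a)=Q_0(a)+\sum_{|S|\ge d_0}w_S\chi_S(z)c_S(a),$$
where $-1\le Q_0\le0$, $|c_S|\le1$, $w_S\ge0$ and $\sum_Sw_S\le1$.

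Draw $\theta$ uniformly. For fixed $S$, the function $x\mapsto\chi_S(z)$ is then uniform on a set of $M^{|S|}$ orthonormal functions. Let $\phi_S(x)\in[-1,1]$ be any functions not depending on $\theta$. Jensen's and Bessel's inequalities give
$$E_\theta(\Delta_\theta^2)\le M^{-d_0},\qquad\Delta_\theta=\sum_Sw_SE\{\chi_S(z)\phi_S(X)\}, \tag{S6}$$
where $E_\theta$ averages over $\theta$.

Fix the procedure's random seed, and answer every query by its exact expectation under the surface $Q_0$. This determines a sequence of queries and a final rule $\pi_0$, none of which depends on $\theta$.

Write a query as $\phi_0(x,a)+y\phi_1(x,a)$, with $|\phi_1|\le1$. Its expectations under $Q_\theta$ and $Q_0$ differ by $\Delta_\theta$ with $\phi_S(x)=\int c_S(a)\phi_1(x,a)\,{\rm d}a$. By (S6), all the answers are admissible under $Q_\theta$ except with probability at most $q\tau^{-2}M^{-d_0}$.

Since $Q_0\le0$, the value of $\pi_0$ is at most $\Delta_\theta$ with $\phi_S(x)=c_S\{\pi_0(x)\}$. By (S6), this exceeds $1/24$ with probability at most $576M^{-d_0}$.

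Under $Q_\theta$, answer each query by its expectation under $Q_0$ whenever that is admissible, and by its true expectation otherwise. With probability at least $1/2$, the procedure returns $\pi_0$ and has regret at least $1/12-1/24=1/24$. Averaging over the seed shows that this holds for some fixed $\theta$. $\square$
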